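# How Many Voltmeters Does Optimal Power Flow Pursuit Need in a Meshed Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback controllers that pursue optimal power flow (OPF) solutions enforce voltage limits only at metered buses, by comparing each reading with two thresholds. This paper asks how many meters are needed for such comparisons to keep *every* bus within $\delta$ of its limits without excluding any compliant operating point. The setting is a single-phase network of resistive–inductive lines, with arbitrary topology, rated nodal currents, and exact AC physics. Let $K=\kappa/\delta$, where the loading $\kappa$ is, within a factor $\sqrt2$, the total current rating times the largest driving-point impedance. Suppose that $\kappa\le 1/2$. If limits may differ among buses and be set after the meters are placed, the worst-case count with $c$ loops is $\min\{K\sqrt{c+1},K^2\}$ up to logarithmic factors. If all buses share one voltage band containing the slack voltage, and impedance angles lie within $\phi$ of a common value, then $O(K+\phi^2K^2)$ meters suffice and $\Omega(K+\sqrt\phi\,(K/\ln K)^{5/4})$ can be necessary. No bound depends on the number of buses. For a common band and fixed $\phi>0$, the exact exponent between $5/4$ and $2$ is left open.

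**Index Terms.** Distribution systems, feedback optimization, meshed networks, sensor placement, voltage regulation.

## I. Introduction

This paper concerns the sensing requirements of real-time voltage regulation. Its objective is to determine how many voltage measurements a feedback controller needs in order to protect the buses that it does not measure.

The OPF pursuit controller of Dall'Anese and Simonetto [1], extended in [2], steers inverter setpoints using voltage magnitudes collected on a set $\mathcal M$ of buses. It applies to arbitrary topologies and needs no knowledge of the loads at non-inverter buses. Its target problem, however, constrains voltages only on $\mathcal M$, and $\mathcal M$ is assumed to be chosen well enough to regulate the whole network. Whether a small set with this property exists is not addressed. The matter is practical: the simulations of a related controller in [3] show violations appearing when only a few buses are measured and controlled.

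Prior efforts select meters for a given network by numerical optimization. Buason *et al.* [4] compute sensor locations and alarm thresholds through a bilevel program. Zhang, Roald, and Singh [5] select measurements that certify voltage compliance on a linearized radial model, and observe that per-meter thresholds can be conservative. Adaptive polling of meters is studied in [6]. Optimal Kron reduction represents clusters of buses by single buses [7], and has been used for sensor placement [8]. To our knowledge, this literature gives neither a size-independent bound on the number of meters in meshed AC networks nor a corresponding lower bound.

This paper provides both, under the assumptions of Section II. On a tree, a bound of order $K$ follows from adding up voltage drops, so the contribution lies in the effect of loops.

1. For limits assigned bus by bus after installation, the worst-case count grows as the square root of the number of loops and saturates at $K^2$. This is tight up to logarithms (Theorem 1).
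2. For a common voltage band, a uniform R/X ratio, and $\kappa\le1/2$, loops do not change the order of the count. Order $K$ meters suffice on every topology (Theorem 2).
3. This linear law persists for angle spreads up to order $K^{-1/2}$. It fails for spreads $K^{-\gamma}$ with any fixed $\gamma<1/2$ (Theorems 2 and 3).

Several tools are borrowed. They are Kron reduction [9], Kirchhoff's spanning-tree formula [10], greedy covering of trees [11], greedy Schur-complement selection [12] with an energy-decrement analysis in the style of [13], and complex coordinate stretching [14].

Section II gives the model and the problem. Section III presents the meter sets and the bounds, and Section IV applies them to the controller of [1]. Section V concludes, and proofs are collected in the Appendix.

## II. Preliminaries and System Model

### A. System model

Consider a connected single-phase network with buses $\{0\}\cup\mathcal N$, where $\mathcal N=\{1,\dots,N\}$, and line set $\mathcal E$. It has $c=|\mathcal E|-N$ independent loops. Bus $0$ is the slack bus, with $V_0=1$. Currents drawn by shunt elements are counted among the injections $I_n$. Throughout, $\mathrm j=\sqrt{-1}$, a star denotes conjugation, and $C$ denotes positive absolute constants that may change between occurrences.

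*Assumption 1.* Every line has a nonzero impedance with nonnegative resistance and reactance.

The *spread* $\phi\in[0,\pi/4]$ is half the difference between the largest and smallest impedance angles. Thus $\phi=0$ means a uniform R/X ratio. Multiplying all admittances and currents by one unimodular number leaves the voltages unchanged. We use this freedom to write the line admittances as
$$y_e=g_e+\mathrm jb_e,\qquad g_e>0,\qquad |b_e|\le g_e\tan\phi .$$

Let $\mathbf Y$ and $\mathbf L$ be the Laplacians with weights $y_e$ and $g_e$, with the slack row and column removed. Since $\mathbf L\succ0$, the matrix $\mathbf Z=\mathbf Y^{-1}$ exists. Its columns are denoted by $\mathbf z_k$.

*Assumption 2.* The injections satisfy $|I_n|\le\bar I_n$ for given ratings $\bar I_n\ge0$, not all zero.

For example, an apparent-power rating $\bar S_n$ at voltages of at least $\underline V$ gives $\bar I_n=\bar S_n/\underline V$. The *admissible* voltage profiles are
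$$\mathbf v=\mathbf 1+\sum_{k\in\mathcal N}I_k\mathbf z_k,\qquad |I_k|\le\bar I_k. \tag{1}$$
No linearization is involved, since (1) solves the AC power-flow equations with powers $V_nI_n^*$. Define
$$\zeta=\max_n|Z_{nn}|,\qquad S=\sum_n\bar I_n,\qquad \kappa=\zeta S\sec\phi , \tag{2}$$
and call $\kappa$ the *loading*.

Vectors indexed by $\mathcal N$ are extended by zero at the slack bus, except for $\mathbf v$ and $\mathbf 1$, which equal one there. Put
$$\|\mathbf x\|_L^2=\sum_{(m,n)\in\mathcal E}g_{mn}|x_m-x_n|^2,\qquad R=\max_n(\mathbf L^{-1})_{nn}.$$

**Lemma 1.** One has $\|\mathbf z_k\|_L^2\le\zeta$, $\|\mathbf z_k\|_\infty\le\sqrt{R\zeta}$, and $\zeta\le R\le\zeta\sec^2\phi$. Hence $S\sqrt{R\zeta}\le\kappa$, and every admissible profile satisfies $\|\mathbf v-\mathbf 1\|_\infty\le\kappa$.

*Proof.* See Appendix A. $\square$

### B. Problem setup

Let $\mathcal M\subseteq\mathcal N$ be the metered buses, $M=|\mathcal M|$, and $\mathcal M_0=\mathcal M\cup\{0\}$. Given readings $\rho_m^k$ and thresholds $\mathcal T_m=[\underline T_m,\overline T_m]$, the controller of [1] updates the multiplier of each upper threshold as
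$$\mu_m^{k+1}=\big[\mu_m^k+\alpha(\rho_m^k-\overline T_m-\epsilon\mu_m^k)\big]_+ , \tag{3}$$
and treats lower thresholds symmetrically. In [1] the thresholds are the service limits. We allow them to be tuned, which only strengthens the lower bounds.

Given limits $[V_n^{\min},V_n^{\max}]$ for $n\in\mathcal N$, call an admissible profile *compliant* if all its magnitudes obey them. Say that a profile *passes* if $|V_m|\in\mathcal T_m$ for all $m\in\mathcal M$.

**Definition 1.** The set $\mathcal M$ *enforces* the limits within $\delta>0$ if there are intervals $\mathcal T_m$ such that

- (i) every compliant profile passes, and
- (ii) no admissible profile that passes violates a limit by more than $\delta$.

The set is *$\delta$-sufficient* if it does so for every common band $[V^{\min},V^{\max}]$ containing $1$. It is *$\delta$-universal* if it does so for all bus-dependent limits that admit a compliant profile.

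By (i), imposing only the thresholds never raises the optimal OPF cost. By (ii), the resulting solutions are feasible within $\delta$. Every universal set is sufficient. From now on, $K=\kappa/\delta$.

## III. Design of Meter Sets

### A. Bus-dependent limits

Consider the pseudometric
$$d(m,n)=\sum_k\bar I_k|Z_{mk}-Z_{nk}| ,$$
which bounds $|V_m-V_n|$ for every admissible profile.

**Lemma 2.** For every $t>0$ there is a set $\mathcal M$ such that each bus lies within $d$-distance $t$ of $\mathcal M_0$, and
$$M\le\min\big\{\sqrt{30c+10}\;\kappa/t,\;\;2\kappa^2/t^2\big\}.$$

*Proof.* See Appendix B. $\square$

Take $t=\delta/2$ and assign each bus $n$ to a nearest $\pi(n)\in\mathcal M_0$, with $\pi(m)=m$ on $\mathcal M$. Set
$$\mathcal T_m=\bigcap_{n:\,\pi(n)=m}\big[V_n^{\min}-\delta/2,\;V_n^{\max}+\delta/2\big]. \tag{4}$$

**Theorem 1.** (a) Under Assumptions 1–2, this construction gives a $\delta$-universal set with
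$$M\le\min\big\{11K\sqrt{c+1},\;8K^2\big\}.$$

(b) There is an absolute constant $C$ with the following property. For all $\kappa\in(0,1)$, $K\ge C$, and integers $c\ge0$, there is a network with uniform R/X ratio, at most $c$ loops, and loading at most $\kappa$, on which every $\delta$-universal set has
$$M\ge\frac1C\min\Big\{\frac{K\sqrt{c+1}}{\ln(c+2)},\;\frac{K^2}{\ln^2K}\Big\}.$$

*Proof.* See Appendices B and E. $\square$

### B. A common voltage band

With a common band, a bus does not need a nearby meter. It is enough that its squared magnitude be close to an average of squared readings. To exploit this, put $\chi_n=|V_n|^2-1$ and define
$$\Gamma_n(\mathbf x)=\sum_{m\sim n}g_{mn}|x_n-x_m|^2,\qquad J_n(\mathbf x,\mathbf x')=\mathrm j\sum_{m\sim n}b_{mn}\,(x_n^*x'_m-x'_nx_m^*).$$
Appendix C verifies the exact identity
$$(\mathbf L\boldsymbol\chi)_n=2\Re\{V_n^*I_n\}-\Gamma_n(\mathbf v)+J_n(\mathbf v,\mathbf v). \tag{5}$$

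The injection and loss terms together are bounded in magnitude by the fixed vector $\mathbf w$ with entries
$$w_n=2(1+\kappa)\bar I_n+S\sum_k\bar I_k\Gamma_n(\mathbf z_k).$$
The last term of (5) vanishes when $\phi=0$. In general it is a combination of the fixed vectors $\mathbf J^{kl}=\mathbf J(\mathbf x_k,\mathbf x_l)$, $0\le k,l\le N$, where $\mathbf x_0=\mathbf 1$ and $\mathbf x_k=\bar I_k\mathbf z_k$.

Let $\mathbf G_{\mathcal M}$ be the inverse of the principal submatrix of $\mathbf L$ on $\mathcal N\setminus\mathcal M$, padded with zeros. Starting from $\mathcal M=\emptyset$, with $t=(1-\kappa)\delta$, place meters as follows.

**[S1]** While the largest entry of $\mathbf G_{\mathcal M}\mathbf w$ exceeds $t$, add a bus attaining it to $\mathcal M$.

**[S2]** While $\sum_{k,l}|(\mathbf G_{\mathcal M}\mathbf J^{kl})_n|>t$ for some bus $n$, add that bus to $\mathcal M$.

**Theorem 2.** Let Assumptions 1–2 hold with $\kappa<1$, and put $\theta=(1+2\kappa)/(1-\kappa)$. Steps [S1]–[S2] terminate with
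$$M\le4\theta K\sec\phi+4\theta^2K^2\tan^2\phi. \tag{6}$$
Moreover, there are fixed weights $h_{nm}\ge0$, with $\sum_{m\in\mathcal M_0}h_{nm}=1$, such that every admissible profile satisfies
$$\Big|\,|V_n|-\Big(\sum_{m\in\mathcal M_0}h_{nm}|V_m|^2\Big)^{1/2}\Big|\le\delta\qquad\text{for all }n\in\mathcal N. \tag{7}$$
In particular, $\mathcal M$ is $\delta$-sufficient, with thresholds equal to the limits.

*Proof.* See Appendix C. $\square$

The next result shows that some superlinear term is unavoidable in (6).

**Theorem 3.** There is an absolute constant $C$ with the following property. For all $\kappa\in(0,1)$, $K\ge C$, and $\phi\in[0,\pi/4]$, there is a network with spread at most $\phi$ and loading at most $\kappa$ on which every $\delta$-sufficient set has
$$M\ge\frac1C\max\Big\{K,\;\sqrt\phi\,\Big(\frac K{\ln K}\Big)^{5/4}\Big\}.$$

*Proof.* See Appendix F. $\square$

Theorems 2 and 3 locate the same transition. Let $\kappa\le1/2$ and $\phi=K^{-\gamma}$. The worst-case count is $\Theta(K)$ when $\gamma\ge1/2$. When $0<\gamma<1/2$, it is at least $K^{1+(1-2\gamma)/4-o(1)}$.

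*Remark 1.* The lower bounds concern per-meter thresholds, which is what (3) implements. For $\phi=0$ and $\kappa\le1/2$, the estimates in (7), computed with tolerance $\delta/2$, allow arbitrary bus-dependent limits to be checked with $O(K)$ meters. By Theorem 1(b), thresholds can require more meters by a factor of order $K/\ln^2K$. This gives a worst-case counterpart, on meshed networks, to the conservatism observed in [5].

*Remark 2.* The lower bounds do not rely on low-voltage solutions. If $\mathbf v'$ carries the same powers as an admissible $\mathbf v$, then $|I_k-I_k'|\le\bar I_k|V_k-V_k'|/|V_k'|$. Hence
$$\|\mathbf v-\mathbf v'\|_\infty\le\kappa\,\|\mathbf v-\mathbf v'\|_\infty\big/\min_k|V_k'|.$$
For $\kappa<1/2$, each admissible profile is therefore the only solution for its powers with all magnitudes above $1/2$.

*Remark 3.* The lower-bound proofs use the upper limit $1$. To obtain the limit $1+b$, feed the old slack bus from a new one through an impedance $\zeta$, rate it at $(1+b)S+b/\zeta$, and multiply the other ratings by $1+b$. Every profile used in the proofs is then admissible after scaling by $1+b$. The new loading is at most $4(1+b)\kappa+3b$.

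*Remark 4.* Independence of size is understood at fixed loading. The loading is not the voltage drop. In particular, it grows when independent feeders are placed in parallel.

## IV. Example of Application

A three-bus line shows why metering the inverter buses is not enough. Let lines $(0,1)$ and $(1,2)$ have impedances proportional to $e^{-\mathrm j\phi}$ and $e^{\mathrm j\phi}$. Suppose that bus $1$ has no injection and that an inverter holds $V_2=e^{\mathrm j\vartheta}$, with $\vartheta>0$ small. The voltage divider gives
$$|V_1|=\cos(\vartheta/2)+\tan\phi\,\sin(\vartheta/2).$$
Both ends read exactly $1$, yet for $\phi>0$ bus $1$ has an overvoltage of first order in $\vartheta$. The proof of Theorem 3 repeats this effect across a grid, so that the direction of the power transfer selects where the overvoltage occurs.

The sets of Section III rule out hidden violations larger than $\delta$. Run the controller of [1] with finite limits and with the meters and thresholds of Theorem 1(a) or Theorem 2. Under Assumptions 1–5 and the stepsize condition of that paper, [1, Theorem 1] gives
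$$\limsup_k\|\mathbf u^k-\mathbf u^{\star,k}\|_2\le E.$$
Here $\mathbf u^k$ collects the setpoints, $\mathbf u^{\star,k}$ is the primal part of the regularized saddle point, and $E$ is the explicit bound stated there. As in [1], let $G$ bound the slopes of the linearized constraints, and let $e$ bound the mismatch between their measured and modeled values. Let $\bar\mu$ bound the entries of the saddle-point multipliers.

**Corollary 1.** Suppose in addition that the physical profile is always admissible and that meter errors are at most $e_0$. Then the largest voltage violation over all $N$ buses has limit superior at most $\delta+e_0+e+GE+\epsilon\bar\mu$.

*Proof.* At the regularized saddle point, each linearized constraint function is at most $\epsilon\bar\mu$. Hence the metered magnitudes asymptotically leave their intervals by at most $x=e_0+e+GE+\epsilon\bar\mu$. By (4) or (7), an excess $x$ at the meters implies a violation of at most $\delta+x$ at every bus. $\square$

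As an illustration, take $\kappa=0.1$ and $\delta=0.01$. With a uniform R/X ratio and a common band, at most $53$ meters are needed. With arbitrary R/X ratios and bus-dependent limits, at most $800$ are needed. Both figures hold for every topology and any number of buses.

## V. Concluding Remarks

For single-phase AC networks with rated currents, the number of meters required by OPF pursuit is bounded in terms of the ratio of loading to tolerance. For bus-dependent limits, its worst-case dependence on the number of loops was determined up to logarithms. For a common band, the linear law and the exponent of the angle spread at which it fails were identified. The exact growth beyond that point remains undetermined: at a fixed positive spread, the exponent of $K$ lies between $5/4$ and $2$.

## Appendix

### A. Proof of Lemma 1

First, $\|\mathbf z_k\|_L^2=\Re\{\mathbf z_k^{\mathsf H}\mathbf Y\mathbf z_k\}=\Re\{Z_{kk}\}\le\zeta$. By Cauchy–Schwarz, $|x_n|\le\sqrt R\,\|\mathbf x\|_L$ whenever $x_0=0$. This gives $\|\mathbf z_k\|_\infty\le\sqrt{R\zeta}$, and therefore $\zeta\le R$. These steps use only $g_e>0$.

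Next, let $\mathbf x=\mathbf L^{-1}\mathbf e_n$. Since $|y_e|\le g_e\sec\phi$,
$$\|\mathbf x\|_L^2=x_n=\mathbf x^{\mathsf T}\mathbf Y\mathbf z_n\le\sec\phi\,\|\mathbf x\|_L\sqrt\zeta .$$
Thus $(\mathbf L^{-1})_{nn}=x_n\le\zeta\sec^2\phi$. The remaining claims follow from (1) and (2). $\square$

### B. Proof of Lemma 2 and Theorem 1(a)

*The quadratic bound.* Let $\mathcal M_0$ be a maximal set that contains $0$ and has all pairwise $d$-distances greater than $t$. By maximality, every bus is within $t$ of $\mathcal M_0$.

Kron-reduce the conductances $g_e$ onto $\mathcal M_0$. The result has three standard properties [9]:

- Its conductances $\tilde g_{mn}$ are nonnegative.
- Its energy is the minimum of $\|\cdot\|_L^2$ over all extensions from $\mathcal M_0$.
- The inverse of its grounded Laplacian $\tilde{\mathbf L}$ is a principal submatrix of $\mathbf L^{-1}$.

The third property gives $\tilde L_{mm}\ge1/(\tilde{\mathbf L}^{-1})_{mm}\ge1/R$. Summing over $\mathcal M$ yields $\sum_{m<n}\tilde g_{mn}\ge M/(2R)$. Cauchy–Schwarz and the second property now give
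$$\frac{Mt^2}{2R}\le\sum_{m<n}\tilde g_{mn}\,d(m,n)^2\le S\sum_k\bar I_k\sum_{m<n}\tilde g_{mn}|Z_{mk}-Z_{nk}|^2\le S^2\zeta .$$
By Lemma 1, $M\le2\kappa^2/t^2$.

*A short spanning tree.* Let $R_e$ be the effective resistance across line $e$ in the network with conductances $g_e$. Then $R_e\le1/g_e$. By the triangle inequality through bus $0$, the effective resistance between any two buses is at most $2R$.

Fix $k\in\mathcal N$. Repeatedly delete degree-one buses other than $0$ and $k$, and call the remaining graph $H_k$. Effective resistances within $H_k$ are unchanged. The difference $\Delta_e\mathbf z_k$ across any deleted line is zero.

Mark $0$, $k$, and all buses of degree at least three in $H_k$. The lines of $H_k$ split into $Q$ chains that join the $P$ marked buses through buses of degree two. Counting loops and degrees gives $Q=P-1+c$ and $2Q\ge3(P-2)+2$. Therefore $Q\le3c+1$.

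In each chain, choose a line such that the portion on either side of it has at most half of the chain's series resistance. Such a portion, of resistance $\varrho$, is in parallel with a network of resistance at least $\varrho$, because any other route between its ends traverses the rest of the chain. Hence $\varrho/2\le2R$. The sum of $R_e$ over the chain is thus at most $4R+2R+4R=10R$. Using $g_eR_e\le1$,
$$\sum_eg_eR_e|\Delta_e\mathbf z_k|\le\Big(\sum_{e\in H_k}g_eR_e^2\Big)^{1/2}\|\mathbf z_k\|_L\le\sqrt{(30c+10)R\zeta}. \tag{8}$$

Draw a spanning tree with probability proportional to the product of its conductances. By Kirchhoff's formula [10, Ch. 4], it contains $e$ with probability $g_eR_e$. Multiplying (8) by $\bar I_k$ and summing over $k$ shows that its expected total $d$-length is at most $\Lambda=\sqrt{30c+10}\,\kappa$. Fix a spanning tree of length at most $\Lambda$, rooted at $0$.

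*Covering the tree.* Tree distance dominates $d$. Start from $\mathcal M=\emptyset$. While some bus has tree distance greater than $t$ from $\mathcal M_0$, take such a bus $n$ of greatest depth. Meter its highest ancestor $m$ within tree distance $t$, where $m=n$ is allowed. Charge this meter to the first $t$ units of the path from $n$ to the root.

Suppose that the segments charged for $n$ and for a later bus $n'$ overlap. Then their lowest common ancestor is within $t$ of $n$, so $m$ is an ancestor of $n'$. Since $n'$ is no deeper than $n$, it is within $t$ of $m$, which contradicts its selection. The segments are therefore disjoint, and $M\le\Lambda/t$. Taking the smaller of the two sets proves Lemma 2.

*Proof of Theorem 1(a).* With $t=\delta/2$, Lemma 2 gives the stated count. Every admissible profile satisfies $\big||V_n|-|V_{\pi(n)}|\big|\le\delta/2$. Hence every compliant profile passes (4). Since a compliant profile exists, $|V_0|=1$ also lies in the interval that (4) defines for $m=0$. For a passing profile, $|V_{\pi(n)}|$ is therefore within $\delta/2$ of the limits of bus $n$, and $|V_n|$ is within $\delta$ of them. $\square$

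### C. Proof of Theorem 2

*The identity.* Multiply
$$|V_n|^2-|V_m|^2=2\Re\{V_n^*(V_n-V_m)\}-|V_n-V_m|^2$$
by $g_{mn}$ and sum over $m\sim n$. Kirchhoff's current law gives
$$\Re\{V_n^*I_n\}=\sum_{m\sim n}g_{mn}\Re\{V_n^*(V_n-V_m)\}+\sum_{m\sim n}b_{mn}\Im\{V_n^*V_m\}.$$
The last sum equals $-J_n(\mathbf v,\mathbf v)/2$, which proves (5).

*Size of the sources.* By Cauchy–Schwarz, $\Gamma_n(\mathbf v)\le S\sum_k\bar I_k\Gamma_n(\mathbf z_k)$. Hence $|2\Re\{V_n^*I_n\}-\Gamma_n(\mathbf v)|\le w_n$. Put $W=\sum_nw_n$. Since $\sum_n\Gamma_n(\mathbf z_k)\le2\zeta$,
$$RW\le2(1+\kappa)RS+2RS^2\zeta\le2\kappa(1+2\kappa)\sec\phi. \tag{9}$$

The expression $x_n^*x'_m-x'_nx_m^*$ is antisymmetric in $(m,n)$ and equals $x_n^*(x'_m-x'_n)+x'_n(x_n^*-x_m^*)$. Summing by parts gives, for every $\mathbf f$ with $f_0=0$,
$$|\mathbf f^{\mathsf H}\mathbf J(\mathbf x,\mathbf x')|\le\tan\phi\,\|\mathbf f\|_L\big(\|\mathbf x\|_\infty\|\mathbf x'\|_L+\|\mathbf x'\|_\infty\|\mathbf x\|_L\big).$$
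This bounds the dual norms $D_{kl}=\big((\mathbf J^{kl})^{\mathsf H}\mathbf L^{-1}\mathbf J^{kl}\big)^{1/2}$. By Lemma 1, $\sum_k\|\mathbf x_k\|_\infty\le1+\kappa$ and $\sum_k\|\mathbf x_k\|_L\le S\sqrt\zeta$. Therefore $D=\sum_{k,l}D_{kl}$ satisfies
$$\sqrt R\,D\le2\kappa(1+\kappa)\tan\phi. \tag{10}$$

*Effect of one meter.* Write $\mathbf G=\mathbf G_{\mathcal M}$. It is positive semidefinite and entrywise nonnegative, being the padded inverse of a grounded Laplacian. Adding bus $n$ to $\mathcal M$ replaces it by
$$\mathbf G-\mathbf G\mathbf e_n\mathbf e_n^{\mathsf T}\mathbf G/G_{nn}. \tag{11}$$
Its entries therefore never increase. In particular, $G_{nn}\le R$, and [S2] preserves the stopping condition of [S1].

*Length of [S1].* Let $U=\mathbf w^{\mathsf T}\mathbf G\mathbf w$. The selected entry of $\mathbf{Gw}$ is at least $\max\{t,U/W\}$. By (11), the step reduces $U$ by at least $\max\{t,U/W\}^2/R$. The integrand of
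$$\Psi(U)=\int_0^U\frac{R\,dx}{\max\{t,x/W\}^2}$$
is nonincreasing, so each step reduces $\Psi$ by at least one. Since $\Psi(\infty)=2RW/t$, inequality (9) limits [S1] to $4\theta K\sec\phi$ steps.

*Length of [S2].* Omit the pairs with $D_{kl}=0$. The potential $\sum_{k,l}(\mathbf J^{kl})^{\mathsf H}\mathbf G\mathbf J^{kl}/D_{kl}$ lies in $[0,D]$. By (11) and Cauchy–Schwarz, each step reduces it by
$$\sum_{k,l}\frac{|(\mathbf G\mathbf J^{kl})_n|^2}{D_{kl}G_{nn}}\ge\frac{t^2}{RD}.$$
There are thus at most $RD^2/t^2$ steps. By (10), this is at most $4\theta^2K^2\tan^2\phi$, which proves (6).

*Accuracy.* Write $\mathbf v=\sum_ka_k\mathbf x_k$ with $|a_k|\le1$. Then $\mathbf J(\mathbf v,\mathbf v)=\sum_{k,l}a_k^*a_l\mathbf J^{kl}$. Identity (5) and the two stopping conditions give $\|\mathbf{GL}\boldsymbol\chi\|_\infty\le2t$.

The vector $\boldsymbol\chi-\mathbf{GL}\boldsymbol\chi$ agrees with $\boldsymbol\chi$ on $\mathcal M_0$ and is harmonic for the conductances $g_e$ elsewhere. Its $n$th entry is therefore $\sum_mh_{nm}\chi_m$, where $h_{nm}$ is the probability that the associated random walk from $n$ first meets $\mathcal M_0$ at $m$. Hence
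$$\Big||V_n|^2-\sum_{m\in\mathcal M_0}h_{nm}|V_m|^2\Big|\le2(1-\kappa)\delta .$$
All magnitudes are at least $1-\kappa$ by Lemma 1, so (7) follows. $\square$

### D. Two test networks

The networks below are described with admittance angles in $[-\pi/4,\pi/4]$. Multiplying all admittances by $e^{-\mathrm j\pi/4}$ makes them satisfy Assumption 1.

*The star.* Join $N=\lceil K\rceil-1$ buses to the slack bus by unit impedances, and rate each at $\kappa/N>\delta$. The loading is $\kappa$. For the band $[0,1]$, the profile $\mathbf 1$ must pass. Any unmetered bus can then be raised to $1+\kappa/N$ without changing a reading. Every sufficient set, and hence every universal set, has at least $K-1$ meters.

*The deformed grid.* Let $\ell=rs\ge3$ with $r$ and $s$ odd, and let $0\le\sigma\le1/(4s)$. Put $\omega=2\pi/\ell$ and $\psi_x=2\pi x/r$. The buses are the pairs $(x,y)\in\mathbb Z_\ell^2$. Give them the complex coordinates, defined modulo $2\pi$,
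$$\xi=\omega x+\mathrm j\sigma\cos\psi_x,\qquad\eta=\omega y+\mathrm j\sigma\sin\psi_x .$$
The coordinate increment from $(x,y)$ to $(x+1,y\pm1)$ has the form $\omega(A_x,B_x\pm1)$. Here $A_x-1$ and $B_x$ are purely imaginary, with modulus at most $\sigma s$.

Join these two buses by a line of admittance $(1\mp B_x)/A_x$. Its real part is at least $1/2$, its modulus is at most $2$, and its angle is at most $2\sigma s$ in absolute value. Also join every bus to the slack bus by an admittance $\ell^{-2}$. The network has $2\ell^2$ loops and spread at most $2\sigma s$.

**Lemma 3.** There is an absolute constant $C_1\ge1$ such that the following holds for $\kappa\in(0,1)$ and $a=\kappa/(C_1\ln\ell)$. The grid can be rated, with loading at most $\kappa$, so that $V=1+F(\xi,\eta)$ is admissible for every entire function $F$ that is $2\pi$-periodic in each variable and satisfies $|F|\le a$ on the strip $|\Im\xi|,|\Im\eta|\le1$.

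*Proof.* At any bus, the admittance-weighted increments toward column $x+1$ sum to
$$\omega\sum_\pm\frac{1\mp B_x}{A_x}\,(A_x,\;B_x\pm1)=(2\omega,0).$$
Those toward column $x-1$ sum to $(-2\omega,0)$. Hence the first-order Taylor terms of $F$ cancel in the injected current.

The segments between neighboring coordinates lie in $|\Im\xi|,|\Im\eta|\le1/4$. There, Cauchy's estimates bound the second derivatives of $F$ by $Ca$. Including the line to the slack bus, we obtain $|I_n|\le Ca/\ell^2$. Take this value as the rating, so that $S=Ca$.

Since $\ell$ is odd, the steps $(1,1)$ and $(1,-1)$ form a basis of $\mathbb Z_\ell^2$. The graph on the nonslack buses is thus the square torus. Its Laplacian $\mathbf L_{\rm tor}$ has eigenvalues $4\sin^2(\pi k_1/\ell)+4\sin^2(\pi k_2/\ell)$. From $\mathbf L\succeq\frac12\mathbf L_{\rm tor}+\ell^{-2}\mathbf I$ and Appendix A,
$$\zeta\le R\le\sum_{|k_1|,|k_2|<\ell/2}\frac1{1+8(k_1^2+k_2^2)}\le C\ln\ell .$$
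The loading is at most $\sqrt2\,\zeta S\le Ca\ln\ell$, which is at most $\kappa$ for large enough $C_1$. $\square$

### E. Proof of Theorem 1(b)

For $c<18$, the star suffices. Otherwise, take the grid with $\sigma=0$. Split every torus line into $q$ equal sections, with $q$ odd, and give the new buses zero ratings. The number of loops is unchanged, and $R$ increases by at most one. Lemma 3 therefore remains valid after enlarging $C_1$, with voltages interpolated linearly along the lines.

There are at least $\ell^2q$ buses, at positions $(x+i/q,\;y\pm i/q)$ with $0\le i<q$. Because $q$ is odd, distinct buses have distinct positions modulo $\ell$.

Let $p(x)$ interpolate $e^{\mathrm j\omega x}$ linearly between integers. The points $p(i/q)$ divide each side of a regular $\ell$-gon into $q$ equal parts. Distinct points are therefore at least $2\sin(\pi/\ell)/q\ge4/(\ell q)$ apart.

Suppose that bus $n$ is unmetered. Give it the limits $[0,1]$, and give all other buses the inactive limits $[0,2]$. Consider a meter $m$ whose first position coordinate $x_m$ differs from $x_n$. (If only the second coordinates differ, use $\eta$ in place of $\xi$.) With $\tau=\arg(p(x_m)-p(x_n))$, choose
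$$F=\frac a3\Big(\cos(\xi-\tau)-\Re\{e^{-\mathrm j\tau}p(x_n)\}\Big).$$
Since $1+\cosh1<3$, Lemma 3 applies. The resulting profile has $V_n=1$, so it is compliant. It also has $V_m\ge1+a/(\ell q)$.

The profile $\mathbf 1$ is compliant too, so every $\mathcal T_m$ contains $[1,\,1+a/(\ell q)]$. The profile with $F\equiv a/(\ell q)$ therefore passes, although it violates the limit at $n$ by $a/(\ell q)$. It follows that every bus must be metered whenever $a/(\ell q)>\delta$, that is, whenever
$$C_1\,q\,\ell\ln\ell<K. \tag{12}$$

Choose the largest odd $\ell$ with $2\ell^2\le c$ and $C_1\ell\ln\ell<K$. For large $K$, one has $\ell\ge3$. Then choose the largest odd $q$ satisfying (12). This gives
$$M\ge\ell^2q\ge\frac{K\ell}{3C_1\ln\ell}.$$
Since $\ell$ is within a constant factor of $\min\{\sqrt c,\;K/\ln K\}$, the claim follows. $\square$

### F. Proof of Theorem 3

The star gives $M\ge K-1$. For the second term, let $s$ be the largest odd integer with $s^2\le K/(40C_1\ln K)$. It suffices to prove $M\ge\sqrt\phi\,s^{5/2}/C$. If $\phi s<36$, the star already does so.

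Otherwise, let $r\ge3$ be the largest odd integer with $4r^2\le\phi s$. Take the deformed grid with $\ell=rs$ and $\sigma=r^2/s^2$. Then $\sigma s\le\phi/4<1/4$, so the construction applies and the spread is at most $\phi$. Moreover, $\ell\le s^2\le K$, so
$$a/(20s^2)>\delta. \tag{13}$$

Use the common band $[0,1]$. The constants $F\in[-a,0]$ give compliant profiles, so every $\mathcal T_m$ contains $[1-a,1]$.

Fix a bus $(x_0,y_0)$ and write $\psi=\psi_{x_0}$. Define its *window* as the $2r-1$ buses $(x_0,y)$ with cyclic distance $|y-y_0|<r$. We construct an overvoltage confined to this window. Set
$$\begin{aligned}f={}&\cos(\xi-\omega x_0)-\mathrm j\cos\psi\,\sin(\xi-\omega x_0)\\&+\cos(\eta-\omega y_0)-\mathrm j\sin\psi\,\sin(\eta-\omega y_0)-2-\sigma-\frac{\sigma^2}2+\frac2{s^2}.\end{aligned}$$
On the strip of Lemma 3, $|f|\le10$. Hence $F=e^{af/20}-1$ satisfies $|F|\le a$ there. The corresponding profile is admissible, and its magnitudes satisfy $|V|=e^{a\Re f/20}\ge1-a$.

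At bus $(x,y)$, the trigonometric terms of $f$ have real part
$$P_1\cos\omega(x-x_0)+P_2\cos\omega(y-y_0),$$
where
$$P_1=\cosh(\sigma\cos\psi_x)+\cos\psi\,\sinh(\sigma\cos\psi_x),$$
$$P_2=\cosh(\sigma\sin\psi_x)+\sin\psi\,\sinh(\sigma\sin\psi_x).$$
Both are at least $e^{-\sigma}\ge1/2$. Taylor expansion gives
$$P_1+P_2=2+\sigma\cos(\psi_x-\psi)+\frac{\sigma^2}2+\varepsilon_x,\qquad|\varepsilon_x|\le\sigma^3\le s^{-2}.$$
Therefore
$$\begin{aligned}\Re f=\frac2{s^2}+\varepsilon_x&-\sigma\big(1-\cos(\psi_x-\psi)\big)\\&-P_1\big(1-\cos\omega(x-x_0)\big)-P_2\big(1-\cos\omega(y-y_0)\big).\end{aligned} \tag{14}$$

At $(x_0,y_0)$, this gives $\Re f\ge s^{-2}$. By (13), the overvoltage there exceeds $\delta$.

The three subtracted terms in (14) are nonnegative. Outside the window, one of them is at least $4/s^2$. Indeed, $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$, and there are three cases:

- If $x\not\equiv x_0\pmod r$, the first term is at least $8\sigma/r^2=8/s^2$.
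- If $x\equiv x_0\pmod r$ and $x\ne x_0$, the cyclic distance from $x$ to $x_0$ is at least $r$. The second term is then at least $4/s^2$.
- If $x=x_0$, the cyclic distance from $y$ to $y_0$ is at least $r$. The third term is then at least $4/s^2$.

Thus $\Re f<0$ outside the window, and all magnitudes there lie in $[1-a,1]$. If the window contained no meter, the profile would pass, contradicting Definition 1(ii).

Each of the $\ell^2$ windows must therefore contain a meter, and each meter lies in $2r-1$ windows. Hence
$$M\ge\frac{\ell^2}{2r}=\frac{rs^2}2\ge\frac{\sqrt\phi\,s^{5/2}}{C},$$
which completes the proof. $\square$
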